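\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\Box$}

\title{\bf Heteroscedastic semiparametric transformation models: optimal estimation and testing without an identification condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model $\Lambda_\vt(Y)=m(X)+\sigma(X)\eps$, with a parametric transformation, unknown functions $m$ and $\sigma$ of H\"older smoothness $s$ in $d$ variables, and an error independent of $X$. The existing theory assumes that $\vt$ is well identified. For the Box-Cox family this fails in every homoscedastic model for $\log Y$. We measure identification by a number $\delta\ge0$ and construct an estimator that, without knowing $\delta$, attains the rate
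$$\frac1{\sqrt n\,\delta}+\frac1{n\,\delta^{2+d/(2s)}}$$
uniformly over the model. For the Box-Cox family this rate is minimax optimal. Uniformly consistent estimation is then possible exactly when $\delta n^{2s/(4s+d)}\to\infty$, and in this whole range the studentized estimator is asymptotically normal. We also give a confidence region and a test of validity whose asymptotic levels are exact uniformly in $\delta$, including $\delta=0$. No moments of $\eps$ and no smoothness of the design density are required.
\end{abstract}

\noindent{\bf Key words:} adaptive estimation, Box-Cox transformation, conditional quantiles, location-scale model, minimax rate, weak identification

\medskip
\noindent{\bf AMS 2020 classification:} 62G05, 62G08, 62G10, 62G15, 62C20

\section{Introduction}

Suppose that a real response $Y$ and a $d$-dimensional covariate $X$ are recorded on $n$ independent units. A location-scale model often fits such data only after the response has been transformed. This leads to
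\begin{equation}\label{model}
\Lambda_{\vt_0}(Y)=m(X)+\sigma(X)\eps,\qquad \eps\perp X,
\end{equation}
where $\{\Lambda_\vt\mid\vt\in\Theta\subset\mathbb R^k\}$ is a known family of continuous, strictly increasing functions and $\perp$ denotes independence. The functions $m$ and $\sigma>0$ and the error distribution $F_\eps$ are unknown. The usual families are those of Box and Cox (1964) and of Yeo and Johnson (2000).

For constant $\sigma$, root-$n$ estimators of $\vt_0$ were given by Linton, Sperlich and Van Keilegom (2008) and by Colling and Van Keilegom (2020). The heteroscedastic model is due to Neumeyer, Noh and Van Keilegom (2016), whose results we quote with the numbering of the arXiv version. Their Theorem 2.1 gives a linear expansion and a normal limit for a profile likelihood estimator. Their test of validity takes such an expansion as an assumption. Hu\v skov\'a, Meintanis and Pretorius (2020) developed tests based on characteristic functions, and Kloodt (2020) gave conditions under which a nonparametric transformation is identified. These results concern a fixed distribution that determines the transformation.

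With heteroscedasticity, this requirement excludes some standard models. Take the Box-Cox family $\Lambda_\vt(y)=(y^\vt-1)/\vt$, $\Lambda_0=\log$, and suppose that $\log Y=m(X)+\eps$. Then $Y^\vt=e^{\vt m(X)}e^{\vt\eps}$, so (\ref{model}) holds for \emph{every} $\vt$. The same happens for any family when $Y\perp X$. The known limit theorems do not apply at these distributions and cannot be uniform near them.

This paper has two purposes. The main one is to remove the identification condition (a7) from Theorem 2.1 of Neumeyer {\it et al.}\ (2016), by means of a new estimator. We define a strength of identification $\delta$ and prove that the estimator has the uniform rate $r_n(\delta)$, where
\begin{equation}\label{rate}
r_n(\delta)=\frac1{\sqrt n\,\delta}+\frac1{n\,\delta^{2+d/(2s)}},\qquad
\delta_n^*=n^{-2s/(4s+d)} .
\end{equation}
The first term dominates for $\delta\ge n^{-s/(2s+d)}$. Below that value the rate depends on the smoothness and the dimension, and at $\delta=\delta_n^*$ it is of order one. For the Box-Cox family we prove a matching lower bound, and asymptotic normality whenever $\delta/\delta_n^*\to\infty$. For a fixed identified distribution we recover a root-$n$ linear expansion. The second purpose is inference that does not need a consistent estimator. We give a confidence region for $\vt_0$ and a test of (\ref{model}) that are asymptotically exact for all $\delta\ge0$ and use no resampling.

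Several other conditions are relaxed as well. Neumeyer {\it et al.}\ (2016) need more than $3d/2+1$ derivatives of $m$ and $\sigma$, $2d$ derivatives of the design density, and six moments of $\eps$. With their three derivatives of $F_\eps$, we need $s>3d/4$, a design density bounded above and below, and no moments. In exchange, the covariate ranges over a cube, the error density is positive near finitely many quantiles, and the known family $\Lambda_\vt$ is assumed to be smoother. We do not claim efficiency, and we do not analyze the profile likelihood estimator itself.

The method borrows from several sources. Hinkley (1975) used quantiles to choose a power transformation. We correct estimated conditional quantiles on a separate subsample, as in Chernozhukov {\it et al.}\ (2018) and Kallus and Oprescu (2023). The closest results on weak identification are econometric. Antoine and Lavergne (2014) treat conditional moments that flatten as $n$ grows. With a given number $K$ of weak instruments or moments, Newey and Windmeijer (2009) and Chao {\it et al.}\ (2012) obtain variances with a linear and a quadratic component, which correspond to the two terms of (\ref{rate}). Mikusheva and Sun (2022) show that in the linear model consistency requires the concentration parameter to grow faster than $\sqrt K$. Matsushita and Otsu (2024) give an identification-robust score test, on which our confidence region is modeled. Our problem differs from these in that the moment conditions contain unknown functions and $K$ has to be matched to the unknown $\delta$. Our choice of $K$ is in the spirit of Lepski (1990), and the lower bounds use random signs as in Ingster (1993).

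Section 2 deals with estimation and Section 3 with testing. The assumptions are listed in Appendix A, and the proofs are in Appendices B and C.

\section{Estimation of the model}

Let $R_X=[0,1]^d$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $L_2(R_X,dx)$. A subscript $A$ restricts the integral to $A$.

The distribution $P$ of $(X,Y)$, and with it $\vt_0$, $m$, $\sigma$ and $F_\eps$, may depend on $n$. \emph{All limits are taken along an arbitrary sequence satisfying the stated conditions with fixed constants}, so that the results are uniform. If (\ref{model}) holds for several parameters, $\vt_0$ is any one of them.

\subsection{Strength of identification}

Fix $l\ge3$ distinct levels $\tau_1,\dots,\tau_l\in(0,1)$ with $\tau_1<\tau_2$. We normalize the error by $F_\eps^{-1}(\tau_1)=0$ and $F_\eps^{-1}(\tau_2)=1$, which does not affect $\vt_0$. Let $q_\tau(x)$ be the $\tau$-quantile of $Y$ given $X=x$, and $q=(q_{\tau_1},\dots,q_{\tau_l})$. Define
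$$\rho_\vt(z)=\Big(\frac{\Lambda_\vt(z_j)-\Lambda_\vt(z_1)}{\Lambda_\vt(z_2)-\Lambda_\vt(z_1)}\Big)_{j=3,\dots,l},\qquad
\Delta_\vt(x)=\rho_\vt(q(x))-\int\rho_\vt(q(x'))\,dx',$$
and $D(\vt)=\|\Delta_\vt\|$. Under (\ref{model}) the vector $\rho_{\vt_0}(q(x))=(F_\eps^{-1}(\tau_j))_{j\ge3}$ does not depend on $x$, so $D(\vt_0)=0$. The strength of identification is
$$\delta=\delta(P)=\inf_{\vt\in\Theta\setminus\{\vt_0\}}\frac{D(\vt)}{|\vt-\vt_0|}.$$
Let $\dot\Delta$ be the Jacobian of $\vt\mapsto\Delta_\vt$ at $\vt_0$, and $\Gamma=\int\dot\Delta^\top\dot\Delta\,dx$. For interior $\vt_0$ we have $\delta>0$ if and only if $\vt_0$ is the only zero of $D$ and $\Gamma$ has full rank. This is the counterpart of condition (a7) of Neumeyer {\it et al.}\ (2016). For the Box-Cox family $\delta$ has a simple meaning, and three levels suffice.

\begin{proposition}\label{boxcox}
Assume (\ref{model}) and (a1)--(a3) from Appendix A for the Box-Cox family, with $\Y\subset(0,\infty)$. Then
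$$\delta\asymp\sd\Big(\frac{1+\vt_0m(X)}{\sigma(X)}\Big),$$
where $\sd$ is the standard deviation and the implied constants do not depend on $P$. Moreover (a4) holds, and (a5) holds whenever $\delta>0$ and $\vt_0$ stays away from the boundary of $\Theta$.
\end{proposition}

The proposition also covers the Yeo-Johnson family with positive responses, which is the Box-Cox family applied to $Y+1$.

\subsection{Estimation of the transformation parameter}

Split the data into five subsamples $S_0,\dots,S_4$ of size $n_0=n/5$, discarding at most four observations. All polynomials in $x$ have degree at most $p=\lceil s\rceil-1$. For $1/h\in\mathbb N$, let $\mathcal A_h$ be the partition of $R_X$ into $K=h^{-d}$ cubes of side $h$, called cells. Minimizers are chosen measurably, and an estimator is given an arbitrary value when its formula is undefined.

The subsample $S_0$ gives pilot estimators. Put $a_n=(\log n/n)^{s/(2s+d)}$. Let $\hat q_\tau$ be the polynomial $\tau$-quantile regression fit, computed separately on cubes of side $1/\lceil a_n^{-1/s}\rceil$ (compare Chaudhuri, 1991). To estimate $v_j(x)=\partial_\tau q_\tau(x)|_{\tau=\tau_j}$, take the polynomial in $\tau$ that interpolates $\hat q_\tau(x)$ at $\tau_j+ia_n^{1/\beta}$, $i=0,\dots,\beta-1$, with $\beta$ from (a3). Let $\hat v_j(x)$ be its derivative at $\tau_j$. With $J_\vt(z)$ the Jacobian of $z\mapsto\rho_\vt(z)$, define for $i\notin S_0$
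$$Z_i(\vt)=\rho_\vt(\hat q(X_i))+J_\vt(\hat q(X_i))\zeta_i,\qquad
\zeta_i=\Big(\hat v_j(X_i)\big(\tau_j-I\{Y_i\le\hat q_{\tau_j}(X_i)\}\big)\Big)_{j\le l}.$$

For $j=1,\dots,4$, fit a polynomial to $(X_i,Z_i(\vt))$, $i\in S_j$, by least squares on each cell of $\mathcal A_h$. Subtract from this piecewise polynomial its integral over $R_X$, and call the result $\hat\Delta_{j,\vt}$. Then
$$U_h(\vt)=\ip{\hat\Delta_{1,\vt}}{\hat\Delta_{2,\vt}}\qquad\text{and}\qquad
\tilde U_h(\vt)=\ip{\hat\Delta_{3,\vt}}{\hat\Delta_{4,\vt}}$$
both estimate $D(\vt)^2$. The second is used to choose $h$. Fix a tuning constant $B\ge1$. To a candidate strength $\gamma\in\mathcal G_n=\{1,\frac12,\frac14,\dots\}\cap[\delta_n^*,1]$ attach the bandwidth
$$h(\gamma)=1\big/\big\lceil\max\{(B/\gamma)^{1/s},\,n^{1/(2s+d)}\}\big\rceil .$$
Let $(\hat\gamma,\tilde\vt)$ minimize over $\mathcal G_n\times\Theta$ the criterion
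\begin{equation}\label{crit}
\mathcal E(\gamma,\vt')=r_n(\gamma)^2+\sup_{\vt\in\Theta}\Big\{\frac{|\vt-\vt'|^2}4-\frac{\tilde U_{h(\gamma)}(\vt)-\tilde U_{h(\gamma)}(\vt')}{\gamma^2}\Big\}.
\end{equation}
The supremum penalizes a candidate if $\tilde U$ grows more slowly than that strength would imply. Our estimator is
$$\hat\vt=\operatorname{argmin}_{\vt\in\Theta}U(\vt),\qquad\text{where } U=U_{h(\hat\gamma)}.$$
Throughout, $B$ is any number above a threshold that depends only on the quantities fixed in (a1)--(a3). So the procedure uses the smoothness class, but not $\delta$.

\begin{theorem}\label{upper}
Assume (\ref{model}) and (a1)--(a3). Then $|\hat\vt-\vt_0|=O_P(\min\{1,r_n(\delta)\})$.
\end{theorem}

Neither term of $r_n(\delta)$ can be improved in general, even if $\delta$ is known.

\begin{theorem}\label{lower}
Consider the Box-Cox family, with the interval $\Y\subset(0,\infty)$ and the constant $C_0$ of Appendix A sufficiently large. Let $\mathcal P(\delta)$ be the set of all $P$ that satisfy (\ref{model}), (a2), (a3) and $\delta(P)\ge\delta$. There are $c,\delta_0>0$ such that, for all large $n$, all $\delta\in(0,\delta_0]$ and every estimator $T$,
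$$\sup_{P\in\mathcal P(\delta)}P\big(|T-\vt_0|\ge c\min\{1,r_n(\delta)\}\big)\ge\frac14 .$$
\end{theorem}

Hence, for $0<\delta_n\le\delta_0$, an estimator that is uniformly consistent over $\mathcal P(\delta_n)$ exists if and only if $\delta_n/\delta_n^*\to\infty$.

\subsection{Asymptotic normality and confidence regions}

Write $U=\sum_AU_A$, where $U_A(\vt)=\ip{\hat\Delta_{1,\vt}}{\hat\Delta_{2,\vt}}_A$ and $A$ runs through the cells. Put
$$\hat V(\vt)=\sum_A\nabla U_A(\vt)\nabla U_A(\vt)^\top,\qquad
\hat\Sigma=\nabla^2U(\hat\vt)^{-1}\,\hat V(\hat\vt)\,\nabla^2U(\hat\vt)^{-1}.$$
Let $\lambda_n\le\log n$ tend to infinity, arbitrarily slowly. Let $\mathcal C_n$ be the set of all $\vt\in\Theta$ for which $\hat V(\vt)$ is invertible,
$$\nabla U(\vt)^\top\hat V(\vt)^{-1}\nabla U(\vt)\le\chi^2_{k,1-\alpha}\qquad\text{and}\qquad U(\vt)\le(\lambda_n\delta_n^*)^2.$$

\begin{theorem}\label{normal}
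Assume (\ref{model}) and (a1)--(a4).
\begin{itemize}
\item[(i)] Without any condition on $\delta$, we have $P(\vt_0\in\mathcal C_n)\to1-\alpha$.
\item[(ii)] If (a5) holds and $\delta/\delta_n^*\to\infty$, then $\hat\Sigma=O_P(r_n(\delta)^2)$ and
$$\hat\Sigma^{-1/2}(\hat\vt-\vt_0)\stackrel d\to N(0,I_k).$$
\item[(iii)] If (a5) holds and $\delta/(\lambda_n\delta_n^*)\to\infty$, then $\sup_{\vt\in\mathcal C_n}|\vt-\vt_0|=O_P(r_n(\delta))$.
\end{itemize}
\end{theorem}

By Proposition \ref{boxcox}, for the Box-Cox family and $\vt_0$ away from the boundary, part (ii) covers the entire range in which consistent estimation is possible.

For a fixed distribution we obtain a statement of the same form as Theorem 2.1 of Neumeyer {\it et al.}\ (2016). Let $\bar\vt$ be the average of the five versions of $\hat\vt$ given by cyclic relabeling of the subsamples.

\begin{corollary}\label{fixed}
Let $P$ be fixed and satisfy (\ref{model}) and (a1)--(a3), with $\delta>0$, $\vt_0$ interior to $\Theta$ and a continuous design density $f_X$. Then
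$$\bar\vt-\vt_0=-\Gamma^{-1}\frac1n\sum_{i=1}^n\frac{\dot\Delta(X_i)^\top J_{\vt_0}(q(X_i))\,\eta_i^0}{f_X(X_i)}+o_P(n^{-1/2}),$$
where $\eta_i^0=\big(v_j(X_i)(\tau_j-I\{Y_i\le q_{\tau_j}(X_i)\})\big)_{j\le l}$. The summands are bounded and centered, so $\sqrt n(\bar\vt-\vt_0)$ is asymptotically normal.
\end{corollary}

\section{Testing the validity of the model}

We now test
$$H_0:\ \text{(\ref{model}) holds for at least one }\vt_0\in\Theta.$$
When second moments exist, this is the hypothesis of Neumeyer {\it et al.}\ (2016). Their Theorem 3.1 assumes a root-$n$ expansion for an estimator of $\vt_0$. By Theorem \ref{lower}, no such expansion holds uniformly over $H_0$. We only need a parameter at which the model nearly fits, and this can be found even when $\vt_0$ cannot be estimated.

\subsection{The test statistic and its asymptotic distribution under $H_0$}

Let $h_0=1/\lceil n^{2/(4s+d)}\rceil$ and $h_1=1/\lceil\lambda_n^{4/d}n^{2/(4s+d)}\rceil$. Let $\check\vt$ minimize $\tilde U_{h_0}$ over $\Theta$. With the cell terms $U_A$ now computed at bandwidth $h_1$, put
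$$T_n=\frac{\sum_AU_A(\check\vt)}{\big(\sum_AU_A(\check\vt)^2\big)^{1/2}}.$$
We reject $H_0$ when $T_n$ exceeds the $(1-\alpha)$-quantile of $N(0,1)$.

\begin{theorem}\label{level}
Assume (a1)--(a3). Under $H_0$ we have $T_n\stackrel d\to N(0,1)$.
\end{theorem}

\subsection{Consistency of the test}

The function $D$ is also defined outside the model. We measure the distance from $H_0$ by $D_{\min}=\min_{\vt\in\Theta}D(\vt)$.

\begin{theorem}\label{power}
Assume (a1)--(a3).
\begin{itemize}
\item[(i)] If $D_{\min}/(\lambda_n\delta_n^*)\to\infty$, then $T_n\to\infty$ in probability.
\item[(ii)] Let $C_0$ be sufficiently large and $0<\epsilon_n=o(\delta_n^*)$. For every test of asymptotic level $\alpha$ there is a sequence of alternatives satisfying (a2), (a3) and $D_{\min}\ge\epsilon_n$ along which its power is at most $\alpha+o(1)$.
\end{itemize}
\end{theorem}

The test thus has the minimax separation rate, up to the arbitrarily slow factor $\lambda_n$. We claim no power against $n^{-1/2}$-alternatives in a fixed direction.

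The test only sees the chosen quantiles. However, let $\tau_1,\tau_2,\dots$ be dense in $(0,1)$, and fix an alternative for which (a1)--(a3) hold for each $l$. The compact sets $\{\vt\mid D(\vt)=0\}$ decrease in $l$, and a common point would satisfy (\ref{model}), because quantile functions are left-continuous. So this alternative is detected for every sufficiently large $l$.

\appendix
\section{Regularity conditions}

For $s>0$, let $C^s$ be the space of functions whose derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$, with its usual norm. The symbol $\partial^\nu$ denotes a partial derivative in $\vt$. We fix the levels, the family $\Lambda_\vt$, a compact interval $\Y$, constants $c_0,C_0>0$, an integer $\beta\ge2$ and the smoothness $s$.

\begin{itemize}
\item[(a1)] $\Theta$ is compact and convex with nonempty interior. The map $\vt\mapsto\Lambda_\vt|_\Y$ is infinitely differentiable from a neighborhood of $\Theta$ into $C^{\max(s,2)}(\Y)$, and $\partial_y\Lambda_\vt>0$ on $\Y$.
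\item[(a2)] $X$ has a density $f_X$ on $R_X$ with $1/C_0\le f_X\le C_0$.
\item[(a3)] $s>\beta d/(2\beta-2)$. The intervals $[\tau_j-c_0,\tau_j+c_0]$ are disjoint subsets of $(0,1)$. For $\tau$ in these intervals and $x\in R_X$, we have $q_\tau(x)\in\Y$ and $\partial_\tau q_\tau(x)\ge1/C_0$. The $C^s$-norm of $q_\tau(x)$ in $x$ and its $C^\beta$-norm in $\tau$ are at most $C_0$.
\end{itemize}

The bound on $s$ equals $3d/4$ for $\beta=3$ and decreases to $d/2$ as $\beta\to\infty$. Under (\ref{model}) we have $q_\tau=\Lambda_{\vt_0}^{-1}(m+\sigma F_\eps^{-1}(\tau))$. So the conditions on $q_\tau$ hold, with suitable constants, if $m,\sigma\in C^s$, $\inf\sigma>0$, $\Lambda_{\vt_0}^{-1}\in C^{\max(s,\beta)}$, and $F_\eps$ is $C^\beta$ with positive density near its $\tau_j$-quantiles. The Box-Cox family satisfies (a1) for every $s$. The Yeo-Johnson family does so for $s\le3$, and for every $s$ if $0\notin\Y$.

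Two more conditions appear only in Theorem \ref{normal}. The first is a property of the family that keeps the variance from degenerating. The second holds for every fixed $P$ with $\delta>0$ and interior $\vt_0$.

\begin{itemize}
\item[(a4)] For all $\vt\in\Theta$ and all $z\in\Y^l$ with distinct coordinates, the derivative of $\vt\mapsto J_\vt(z)^\top J_\vt(z)$ in any nonzero direction is a nonzero matrix.
\item[(a5)] $\delta>0$, $\vt_0$ stays away from the boundary of $\Theta$, and $\sup_{\vt\in\Theta}\|\partial^\nu\Delta_\vt\|=O(\delta)$ for every $\nu$.
\end{itemize}

\section{Proof of main results}

The letters $c,C$ denote positive constants that do not depend on $n$ or $P$. We require $B\ge\max\{(200C_1)^{1/2},40C_2\}$, where $C_1$ and $C_2$ come from Appendix C and depend only on the quantities fixed in (a1)--(a3). We abbreviate $t=|\vt-\vt_0|$.

Call $h$ \emph{admissible} if $n^{d/(2s+d)}\le K=h^{-d}\le n^{2d/(4s+d)}(\log n)^5$. For large $n$ the bandwidths $h(\gamma)$, $h_0$ and $h_1$ are admissible. Since $s>d/2$, for large $n$ every admissible $h$ satisfies
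\begin{equation}\label{adm}
n^{-1}\le h^{2s}\le K/n,\qquad K\le n^{2/3}.
\end{equation}

Let $\F$ be generated by all covariates and by the responses outside $S_1\cup S_2$, and let $E_*$ and $\Var_*$ be conditional on $\F$. Note that $\hat\gamma$ and $\check\vt$ are $\F$-measurable. Except in the lower bounds, we work on the event $\Omega_n\in\F$ of Proposition \ref{pilot}. There the least squares fit on $S_j$ has the form $\sum_{i\in S_j}w_i(x)Z_i(\vt)$. For $j=1,2$ put
$$\eta_i=\zeta_i-E_*\zeta_i,\qquad \xi_j=\sum_{i\in S_j}w_iJ_\vt(\hat q(X_i))\eta_i,\qquad\bar\xi_j=\int\xi_j\,dx,\qquad M_j=E_*\hat\Delta_{j,\vt}.$$
The argument $\vt$ is often suppressed. Then $\hat\Delta_{j,\vt}=M_j+\xi_j-\bar\xi_j$ and $\int M_j\,dx=0$, so
\begin{equation}\label{dec}
U_h=\ip{M_1}{M_2}+\ip{M_1}{\xi_2}+\ip{\xi_1}{M_2}+Q,\qquad Q=\sum_AQ_A-\bar\xi_1^\top\bar\xi_2,
\end{equation}
where $Q_A=\ip{\xi_1}{\xi_2}_A$. Given $\F$, the restrictions of $\xi_1$ and $\xi_2$ to the cells are independent and centered. By symmetry, statements about $U_h$ for nonrandom $h$ also hold for $\tilde U_h$.

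\subsection{Proof of Proposition \ref{boxcox}}

Put $\kappa=\sigma/(1+\vt_0m)$ and $e_j=F_\eps^{-1}(\tau_j)$. The identity
$$\Lambda_\vt(y/y_1)=\frac{\Lambda_\vt(y)-\Lambda_\vt(y_1)}{1+\vt\Lambda_\vt(y_1)}$$
shows that $\rho_\vt(z)$ is invariant under rescaling of $z$, and that $\Lambda_{\vt_0}(q_{\tau_j}/q_{\tau_1})=\kappa e_j$. The derivative of $\Lambda_\vt\circ\Lambda_{\vt_0}^{-1}$ is $g=(\Lambda_{\vt_0}^{-1})^{\vt-\vt_0}$. Hence coordinate $j$ of $\rho_\vt(q(x))$ equals $f_j(\vt,\kappa(x))$, where
$$f_j(\vt,\kappa)=\int_0^{e_j}g(\kappa v)\,dv\Big/\int_0^1g(\kappa v)\,dv .$$
Since $\partial_\kappa\log g(\kappa v)=(\vt-\vt_0)v/(1+\vt_0\kappa v)$, we get
$$\partial_\kappa f_j=(\vt-\vt_0)\,f_j\,\{\mu(e_j)-\mu(1)\}.$$
Here $\mu(e)$ is the mean of $v/(1+\vt_0\kappa v)$ over the segment between $0$ and $e$, with weight $g(\kappa v)$. The averaged function is strictly increasing, and $e_j\notin\{0,1\}$ for $j\ge3$. Therefore $f_j\{\mu(e_j)-\mu(1)\}\neq0$.

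All these quantities are continuous functions of $(\vt,\vt_0,q(x))$. By (a3) this triple stays in a fixed compact set on which the coordinates of $q$ are distinct. Thus $\kappa\asymp1$, $|\partial_\kappa f_j|\asymp t$ and $|\partial_\kappa\partial^\nu f_j|\le C$ on the range of $\kappa$, which is an interval. Now use the mean value theorem, (a2) and
$$\|\partial^\nu\Delta_\vt\|^2=\frac12\iint|\partial^\nu\rho_\vt(q(x))-\partial^\nu\rho_\vt(q(x'))|^2\,dx\,dx'.$$
This gives $D(\vt)\asymp t\,\sd(\kappa(X))$ and $\|\partial^\nu\Delta_\vt\|\le C\sd(\kappa(X))$. As $\sd(\kappa(X))\asymp\sd(1/\kappa(X))$, the claims about $\delta$ and (a5) follow.

The matrix $J_\vt(z)$ has rank $l-2$. By affine invariance its kernel consists of the vectors with coordinates $(a+b\Lambda_\vt(z_j))z_j^{1-\vt}$, $a,b\in\mathbb R$. Equivalently, it consists of those with coordinates $z_j(a+b\Lambda_{-\vt}(z_j))$. Suppose $\partial_\vt(J_\vt^\top J_\vt)=0$ at some $\vt$. Differentiating $J_\vt^\top J_\vt\,(z_j\Lambda_{-\vt}(z_j))_j=0$ shows that $(z_j\partial_\vt\Lambda_{-\vt}(z_j))_j$ lies in the kernel. So, for some $a$ and $b$, the function $\partial_\vt\Lambda_{-\vt}(y)-a-b\Lambda_{-\vt}(y)$ has at least three zeros. Its derivative $-y^{-\vt-1}(\log y+b)$ has only one, which contradicts Rolle's theorem. This proves (a4). \eop

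\subsection{Proof of Theorem \ref{upper}}

For $h=h(\gamma)$ we have $h^s\le\gamma/B$ and $K\le C\max\{\gamma^{-d/s},n^{d/(2s+d)}\}$. If the second entry is the larger one, then $K/n\le C\gamma^2$. In both cases
\begin{equation}\label{Kr}
\sqrt K/n\le C\gamma^2r_n(\gamma),\qquad 1/n\le\gamma^2r_n(\gamma)^2 .
\end{equation}
Insert this in Proposition \ref{basic}, and use $C_1h^{2s}\le\gamma^2/200$ and $bt\le t^2/200+50b^2$. For all $\vt$ we obtain
\begin{equation}\label{key}
|U_{h(\gamma)}(\vt)-U_{h(\gamma)}(\vt_0)-D(\vt)^2|\le\tfrac12D(\vt)^2+\gamma^2\big(\tfrac1{100}t^2+R_\gamma^2\big),
\end{equation}
where $R_\gamma\ge0$ and $E[R_\gamma I\{\Omega_n\}]\le Cr_n(\gamma)$. The same holds for $\tilde U_{h(\gamma)}$. By enlarging $R_\gamma$ we use one variable for both.

Write $r=r_n(\delta)$. Since $\Theta$ is bounded, it suffices to prove the rate $r$ when $\delta\ge2\delta_n^*$. Let $\gamma_0$ be the largest element of $\mathcal G_n$ not exceeding $\delta$. Because $\delta\le C$, we have $r_n(\gamma_0)\le Cr$. Since $D(\vt)\ge\gamma_0t$, inequality (\ref{key}) gives
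\begin{equation}\label{Ebound}
\mathcal E(\hat\gamma,\tilde\vt)\le\mathcal E(\gamma_0,\vt_0)\le r_n(\gamma_0)^2+R_{\gamma_0}^2=O_P(r^2).
\end{equation}
The supremum in (\ref{crit}) is nonnegative, so
\begin{equation}\label{rhat}
r_n(\hat\gamma)=O_P(r).
\end{equation}
Since $r_n(2\gamma)\le r_n(\gamma)/2$, the sum of $E[R_\gamma I\{\Omega_n\}]$ over all $\gamma\in\mathcal G_n$ with $r_n(\gamma)\le Lr$ is at most $2CLr$, for every $L$. Hence $R_{\hat\gamma}=O_P(r)$.

Put $\Phi(\vt)=\hat\gamma^{-2}\{\tilde U_{h(\hat\gamma)}(\vt)-\tilde U_{h(\hat\gamma)}(\vt_0)\}$ and $\tilde t=|\tilde\vt-\vt_0|$. By (\ref{Ebound}) and (\ref{key}), uniformly in $\vt$,
$$\Phi(\vt)\ge\Phi(\tilde\vt)+\tfrac14|\vt-\tilde\vt|^2-O_P(r^2)\ge\tfrac14|\vt-\tilde\vt|^2-\tfrac1{100}\tilde t^{\,2}-O_P(r^2).$$
Taking $\vt=\vt_0$ gives $\tilde t=O_P(r)$. For general $\vt$ we then get $\Phi(\vt)\ge t^2/8-O_P(r^2)$. On the other hand, $\Phi(\vt)\le\frac32D(\vt)^2/\hat\gamma^2+t^2/100+O_P(r^2)$ by (\ref{key}). Thus, uniformly in $\vt$,
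\begin{equation}\label{growD}
D(\vt)^2\ge\hat\gamma^2\{t^2/16-O_P(r^2)\}.
\end{equation}
Applying (\ref{key}) to $U$ now yields, uniformly in $\vt$,
\begin{equation}\label{growU}
U(\vt)-U(\vt_0)\ge\hat\gamma^2\{t^2/50-O_P(r^2)\}.
\end{equation}
The left side is nonpositive at $\hat\vt$, which proves the theorem. \eop

\subsection{Proof of Theorem \ref{lower}}

We may assume that $\Theta$ contains a compact interval $\Theta'\subset(0,\infty)$ of positive length. Otherwise replace $Y$ by $1/Y$ in the construction, using $\Lambda_{-\vt}(1/y)=-\Lambda_\vt(y)$. We may also assume $\delta\ge\delta_n^*$, since $\mathcal P(\delta)$ grows as $\delta$ decreases and $r_n(\delta_n^*)\ge1$.

Fix $b>0$ and a smooth function $\varphi\ne0$, supported in the interior of $R_X$, with $|\varphi|\le1$ and $\int\varphi=0$. For $a\in(0,1]$ let $1/h=\lfloor a^{-1/s}\rfloor$, let $\varphi_A$ be $\varphi$ transported affinely to the cell $A$, and put
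\begin{equation}\label{bumps}
\psi=a\sum_{A\in\mathcal A_h}\pm\varphi_A .
\end{equation}
For all choices of signs, $\psi$ has bounded $C^s$-norm. Let $X$ be uniform and, for $\vt\in\Theta'$, let
$$P(Y>y\mid X=x)=\{1+e^{-\psi(x)}(y^\vt-1)\}^{-b/\vt},\qquad y\ge1.$$
Then $e^{-\psi(X)}\Lambda_\vt(Y)\perp X$, so (\ref{model}) holds. The quantiles $\{1+e^{\psi(x)}((1-\tau)^{-\vt/b}-1)\}^{1/\vt}$ satisfy (a3) with $\Y$ and $C_0$ independent of $a$. The function $(1+\vt m)/\sigma$ is affine in $e^{-\psi}$ with slope of order one. So $\delta(P)\asymp a$ by Proposition \ref{boxcox}. Take $a=C\delta$ with $C\ge1$ so large that $\delta(P)\ge\delta$, and $\delta_0=1/C$. Then $K\asymp\delta^{-d/s}$ and $K\le n$.

Give the signs independent uniform distributions. We bound the Fisher information for $\vt$ in the resulting mixture law of the sample. Relative to the Pareto density $by^{-b-1}$, the conditional log-density of $Y$ is
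$$\ell(\psi,\vt,y)=-\psi-(1+b/\vt)\log\{e^{-\psi}+(1-e^{-\psi})y^{-\vt}\}.$$
Both $\ell$ and $\dot\ell=\partial_\vt\ell$ vanish at $\psi=0$. Their first two $\psi$-derivatives are bounded uniformly in $|\psi|\le1$, $\vt\in\Theta'$ and $y\ge1$.

Given the covariates, the cells are independent. Consider a cell with $N$ observations, let $\psi_i=a\varphi_A(X_i)$, and put
$$L=\sum_i\{\ell(\psi_i,\vt,Y_i)-\ell(-\psi_i,\vt,Y_i)\},\qquad \dot L_\pm=\sum_i\dot\ell(\pm\psi_i,\vt,Y_i).$$
The score of the cell is the posterior mean of $\dot L_\pm$, namely
$$\tfrac12(\dot L_++\dot L_-)+\tfrac12\tanh(L/2)\,(\dot L_+-\dot L_-).$$
By Jensen's inequality its second moment is at most $CNa^2$.

We show that it is also at most $CN^2a^4$, for which we may assume $Na^2\le1$. By Taylor's formula $|\dot L_++\dot L_-|\le CNa^2$. The terms $\ell(\pm\psi_i,\vt,Y_i)$ and $\dot\ell(\pm\psi_i,\vt,Y_i)$ are bounded by $Ca$. Under either sign the density of $Y_i$ is $1+O(a)$ times the Pareto density, so the means of such a term under these three laws differ by $O(a^2)$. Moreover $\dot\ell$ is centered under its own sign, and $\ell=e^\ell-1+O(a^2)$ has Pareto mean $O(a^2)$. Hence all these means are $O(a^2)$. Under either sign $L$ and $\dot L_\pm$ therefore have fourth moments at most $CN^2a^4$. The claim follows from $|\tanh x|\le|x|$ and the Cauchy-Schwarz inequality.

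The cell counts satisfy $\sum_AN_A=n$ and $\sum_AEN_A^2\le n+n^2/K\le2n^2/K$. So the total information is at most
$$C\min\{n\delta^2,\,n^2\delta^{4+d/s}\}\le C/r_n(\delta)^2.$$
The total variation distance between two mixtures is at most the integral over $\vt$ of the square root of the information. For small $c$, two points of $\Theta'$ at distance $2c\min\{1,r_n(\delta)\}$ thus give mixtures at distance at most $1/2$. Under one of them, $T$ errs by at least $c\min\{1,r_n(\delta)\}$ with probability at least $1/4$. The same is then true for some choice of signs. \eop

\subsection{Proof of Theorem \ref{normal}}

Let $h=h(\hat\gamma)$. For an $\F$-measurable unit vector $u$, a prime denotes the derivative in direction $u$ at $\vt_0$. Put $\omega^2=\|\Delta'\|^2+K/n$. By Proposition \ref{bounds}(i) and (\ref{adm}),
\begin{equation}\label{omega}
\|M_j'\|^2+K/n\asymp\omega^2,\qquad\|M_j(\vt_0)\|_\infty=o(n^{-1/2}).
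\end{equation}

\noindent{\bf Part (i).} All functions are evaluated at $\vt_0$. Define vectors $G_A$ by
$$u^\top G_A=\ip{M_1'}{\xi_2}_A+\ip{\xi_1}{M_2'}_A+Q_A'.$$
Given $\F$ they are independent and centered. Let $V=\sum_AE_*G_AG_A^\top$. The three terms on the right are uncorrelated, so Proposition \ref{var} and (\ref{omega}) give $u^\top Vu\ge c\,\omega^2/n$.

Put $\omega_A^2=\|M_1'\|_A^2+\|M_2'\|_A^2+1/n$. By Proposition \ref{bounds}(ii), $E_*(u^\top G_A)^4\le C\omega_A^4/n^2$. Also $\sum_A\omega_A^2\le C\omega^2$, and $\max_A\omega_A=o(\omega)$ by parts (i) and (iii) of that proposition. Hence, uniformly in $u$,
$$u^\top Vu\asymp\omega^2/n,\qquad\sum_AE_*(u^\top G_A)^4=o\big((u^\top Vu)^2\big).$$
By Lyapunov's theorem, $V^{-1/2}\sum_AG_A$ converges to $N(0,I_k)$, conditionally on $\F$. By Chebyshev's inequality, $\sum_A(u^\top G_A)^2/u^\top Vu\to1$ in probability.

Next,
$$U_A'-u^\top G_A=\ip{M_1'+\xi_1'-\bar\xi_1'}{M_2-\bar\xi_2}_A-\ip{\bar\xi_1'}{\xi_2}_A+(1\leftrightarrow2),$$
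where $(1\leftrightarrow2)$ repeats the preceding terms with the indices exchanged. The sum over $A$ equals $\ip{M_1'+\xi_1'}{M_2}-(\bar\xi_1')^\top\bar\xi_2+(1\leftrightarrow2)$. By Proposition \ref{bounds}(ii) and (\ref{omega}), the quantities $\bar\xi_j$, $\bar\xi_j'$ and $\|M_j-\bar\xi_j\|_\infty$ are $O_P(n^{-1/2})$, and
\begin{equation}\label{rem}
U'-\sum_Au^\top G_A=o_P\Big(\frac\omega{\sqrt n}\Big),\qquad
\sum_A(U_A'-u^\top G_A)^2=O_P\Big(\frac{h^d\omega^2}n\Big).
\end{equation}
Apply these facts with $u$ proportional to $V^{-1/2}e$, for fixed vectors $e$. We obtain
\begin{equation}\label{score}
V^{-1/2}\nabla U(\vt_0)=V^{-1/2}\sum_AG_A+o_P(1),\qquad V^{-1/2}\hat V(\vt_0)V^{-1/2}=I_k+o_P(1).
\end{equation}
So the first statistic in the definition of $\mathcal C_n$ converges to $\chi_k^2$ at $\vt_0$. Finally, (\ref{dec}) gives $U(\vt_0)=O_P(\sqrt K/n)=O_P((\delta_n^*)^2)$. Hence the second constraint holds at $\vt_0$ with probability tending to one.

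\medskip
\noindent{\bf Part (ii).} Now $r=r_n(\delta)\to0$. The definition of $\delta$ and (a5) give $\delta\le\|\Delta'\|\le C\delta$. For a small fixed $t>0$, Taylor's formula gives $D(\vt_0+tu)\le t\|\Delta'\|+C\delta t^2\le2t\|\Delta'\|$. Compare this with (\ref{growD}). On an event in $\F$ whose probability tends to one, we get $\hat\gamma\le10\|\Delta'\|$ for all $u$. On that event
$$\|M_j'-\Delta'\|\le C_2\hat\gamma/B\le\|\Delta'\|/4,\qquad h^s\le C\delta,\qquad\sup_\vt\|\partial^\nu M_j\|\le C\delta .$$
By (\ref{Kr}) and (\ref{rhat}), also $\sqrt K/n=O_P(\delta^2r)$. All eigenvalues of $V$ are therefore of the order
$$\varsigma^2:=\delta^2/n+K/n^2=O_P(\delta^4r^2).$$

Let $\Gamma_n$ be the symmetric matrix with $u^\top\Gamma_nu=2\ip{M_1'}{M_2'}$. Its eigenvalues lie in $[\frac78\delta^2,C\delta^2]$. The first term in (\ref{dec}) has Hessian $\Gamma_n+o(\delta^2)$ at $\vt_0$ and third derivatives $O(\delta^2)$. By Proposition \ref{bounds}(ii) and (\ref{sob}), the Hessians of the other terms are $O_P(\delta/\sqrt n+\sqrt K/n)$, uniformly in $\vt$. Thus, uniformly in $\vt$,
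\begin{equation}\label{hess}
\nabla^2U(\vt)=\Gamma_n+O(\delta^2t)+o_P(\delta^2).
\end{equation}
With probability tending to one $\hat\vt$ is interior, so that $\nabla U(\hat\vt)=0$ and
\begin{equation}\label{lin}
\hat\vt-\vt_0=-\{\Gamma_n+o_P(\delta^2)\}^{-1}\nabla U(\vt_0)=O_P(\varsigma/\delta^2).
\end{equation}

To control $\hat V$ away from $\vt_0$, let $m_A$ and $x_A$ be the suprema of $\|\partial^\nu M_j\|_A$ and of $\|\partial^\nu(\xi_j-\bar\xi_j)\|_A$ over $\vt$, $j$ and $|\nu|\le2$. We have $\sum_Am_A^2\le C\delta^2$ by (\ref{sob}). By Proposition \ref{bounds}, $\max_Am_A=o(\delta)$ and $\sum_AE_*x_A^4\le CK/n^2$. Hence
$$\sum_A\sup_\vt|\nabla^2U_A|^2\le C\sum_A(m_A^4+x_A^4)=o_P(\delta^4).$$
By the triangle inequality, uniformly in $u$ and $\vt$,
\begin{equation}\label{Vlip}
\big|(u^\top\hat V(\vt)u)^{1/2}-(u^\top\hat V(\vt_0)u)^{1/2}\big|\le o_P(\delta^2)\,t .
\end{equation}
With (\ref{score}) and (\ref{lin}) this gives $\hat V(\hat\vt)=V+o_P(\varsigma^2)$. Therefore $\hat\Sigma=\Sigma_n+o_P(\varsigma^2/\delta^4)$, where $\Sigma_n=\Gamma_n^{-1}V\Gamma_n^{-1}$ has all eigenvalues of order $\varsigma^2/\delta^4=O_P(r^2)$. It follows that
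$$\hat\Sigma^{-1/2}(\hat\vt-\vt_0)=-\big(\Sigma_n^{-1/2}\Gamma_n^{-1}V^{1/2}\big)V^{-1/2}\sum_AG_A+o_P(1).$$
The matrix in parentheses is orthogonal and $\F$-measurable, so the conditional limit from part (i) completes the proof.

\medskip
\noindent{\bf Part (iii).} Since $\gamma r_n(\gamma)$ is decreasing, (\ref{rhat}) implies $\delta/\hat\gamma=O_P(1)$. On $\mathcal C_n$ we have $U(\vt)-U(\vt_0)\le o_P(\delta^2)$. So (\ref{growU}) shows that $t=o_P(1)$ uniformly on $\mathcal C_n$. Then (\ref{hess}), the definition of $\mathcal C_n$ and (\ref{Vlip}) give, uniformly on $\mathcal C_n$ and with probability tending to one,
$$\tfrac12\delta^2t-O_P(\varsigma)\le|\nabla U(\vt)|\le C|\hat V(\vt)|^{1/2}\le O_P(\varsigma)+o_P(\delta^2)\,t.$$
Hence $t=O_P(\varsigma/\delta^2)=O_P(r)$. \eop

\subsection{Proof of Corollary \ref{fixed}}

Condition (a5) holds, and (\ref{rem}) and (\ref{lin}) do not use (a4). We have $\Gamma_n=2\Gamma+o(1)$ and $\sqrt K/n=o(n^{-1/2})$. Proposition \ref{bounds} then gives
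$$\hat\vt-\vt_0=-\frac12\Gamma^{-1}\sum_{i\in S_1\cup S_2}\Big(\int w_i\dot\Delta\,dx\Big)^{\!\top}J_{\vt_0}(\hat q(X_i))\eta_i+o_P(n^{-1/2}).$$
By Proposition \ref{pilot}(ii) and the continuity of $\dot\Delta$, we have $n_0\int w_i\dot\Delta\,dx=\dot\Delta(X_i)/f_X(X_i)+o(1)$ uniformly in $i$. Also $\hat q\to q$ and $E_*|\eta_i-\eta_i^0|^2\to0$ uniformly. The summands are conditionally independent and centered, so these three replacements change the sum by $o_P(n^{-1/2})$. Each observation lies in $S_1\cup S_2$ for exactly two of the five labelings, and averaging gives the result. \eop

\subsection{Proof of Theorem \ref{level}}

Both $h_0^{2s}$ and $h_0^{-d/2}/n$ are of order $(\delta_n^*)^2$. Proposition \ref{basic}, applied to $\tilde U_{h_0}$, therefore gives $D(\check\vt)=O_P(\delta_n^*)$. Now let $h=h_1$ and evaluate everything at $\check\vt$. Put $b_n=\sqrt K/n\asymp(\lambda_n\delta_n^*)^2$. By Proposition \ref{bounds}, $\|M_j\|$ and $\|M_j-\bar\xi_j\|$ are $O_P(\delta_n^*)$.

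Given $\F$, the $Q_A$ are independent and centered. They satisfy $E_*Q_A^2\ge c/n^2$ and $E_*Q_A^4\le C/n^4$, by Propositions \ref{var} and \ref{bounds}. Lyapunov's theorem and Chebyshev's inequality show that $\sum_AQ_A/(\sum_AQ_A^2)^{1/2}\to N(0,1)$ in distribution, with a denominator of exact order $b_n$. By (\ref{dec}), $\sum_A(U_A-Q_A)=O_P((\delta_n^*)^2)=o_P(b_n)$. Moreover
$$\max_A\|\xi_j\|_A^2\le\Big(\sum_A\|\xi_j\|_A^4\Big)^{1/2}=O_P(b_n).$$
The Cauchy-Schwarz inequality on each cell gives $\sum_A(U_A-Q_A)^2=O_P((\delta_n^*)^4+(\delta_n^*)^2b_n)=o_P(b_n^2)$. So $Q_A$ may be replaced by $U_A$ in the numerator and the denominator. \eop

\subsection{Proof of Theorem \ref{power}}

(i) Keep the notation of the last proof and let $D=D(\check\vt)\ge D_{\min}$. Then $h^s=o(D)$ and $b_n=o(D^2)$. By (\ref{dec}) and Proposition \ref{bounds}, $\sum_AU_A=D^2+o_P(D^2)$ and $\max_A\|M_j\|_A=o(D)$. The claim follows because
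$$\sum_AU_A^2\le C\sum_{j,A}\big(\|M_j\|_A^4+\|\xi_j-\bar\xi_j\|_A^4\big)=o(D^4)+O_P(b_n^2)=o_P(D^4).$$

(ii) This is Ingster's argument. Let $P_0$ be uniform on $R_X\times\Y$, so that $H_0$ holds. Let $F_0$ be the distribution function of $Y$ and $y_j=F_0^{-1}(\tau_j)$. Take a smooth function $g$ that equals one near $y_3$ and vanishes near the other $y_j$ and near the ends of $\Y$. With $\psi$ as in (\ref{bumps}) and $a$ small, consider uniform $X$ and the conditional distribution function $F_0(y)+\psi(x)g(y)$. Condition (a3) holds by the implicit function theorem. We have $q_{\tau_3}=y_3-\operatorname{length}(\Y)\psi$, while $q_{\tau_1}$ and $q_{\tau_2}$ are constant. So $D_{\min}\ge ca$ by (a1), and we take $a=\epsilon_n/c$.

Let $L$ be the likelihood ratio of the mixture over uniform signs with respect to $P_0^{\otimes n}$. With independent uniform signs $\iota_A$ and a constant $c'$,
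$$E_{P_0}L^2=E\Big(1+\frac{c'a^2}K\sum_A\iota_A\Big)^n\le\cosh\Big(\frac{c'na^2}K\Big)^K\le\exp(Cn^2a^{4+d/s})\to1.$$
The average power under the mixture thus differs from the size at $P_0$ by $o(1)$. \eop

\section{Auxiliary results}

We assume (a1)--(a3) and that $n$ is large. Model (\ref{model}) is assumed only where stated.

\begin{proposition}\label{pilot}
There are events $\Omega_n$, determined by $S_0$ and the covariates, with $P(\Omega_n)\to1$ and on which the following hold.
\begin{itemize}
\item[(i)] $\|\hat q-q\|_\infty\le Ca_n$ and $\max_j\|\hat v_j-v_j\|_\infty\le Ca_n^{1-1/\beta}$.
\item[(ii)] For all admissible $h$ and $j=1,\dots,4$, each cell contains at most $Cn/K$ covariates from $S_j$. The least squares fit is unique and reproduces polynomials on each cell. The weight $w_i$ vanishes outside the cell of $X_i$, and $|w_i|\le CK/n$. If $f_X$ is fixed and continuous, then $n_0\int w_i\,dx=1/f_X(X_i)+o(1)$ uniformly.
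\end{itemize}
\end{proposition}

\noindent{\bf Proof of Proposition \ref{pilot}.}
(i) Fix one of the $l\beta$ levels $\tau$ and a cube $A$ of the pilot partition. By Bernstein's inequality we may assume that $A$ contains $N\ge ca_n^{-2}\log n$ observations of $S_0$, and we condition on their indices. Let $\pi_0$ be a Taylor polynomial with $|\pi_0-q_\tau|\le Ca_n$ on $A$. Let $\pi$ be any polynomial with $\sup_A|\pi|=1$. The average check loss of $\pi_0+b\pi$ is convex in $b$, with subgradient
$$\frac1N\sum_i\pi(X_i)\big(I\{Y_i\le(\pi_0+b\pi)(X_i)\}-\tau\big).$$
Near $q_\tau(x)$ the conditional density lies between two positive constants, and $E[\pi(X)^2\mid X\in A]\ge c$. So for small $b>0$ the subgradient has expectation at least $cb-Ca_n$.

The summands range over a class that is bounded by one and has polynomial uniform covering numbers, with constants depending only on $p$ and $d$. For such a class, the supremum of the empirical process exceeds $x$ with probability at most $Ce^{-cx^2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.9). With probability at least $1-n^{-2}$, all subgradients are therefore within $Ca_n$ of their expectations. They are then positive at $b=C'a_n$ for a large $C'$. By convexity $\sup_A|\hat q_\tau-\pi_0|\le C'a_n$. A union bound over cubes and levels gives the first claim. Interpolation with step $g=a_n^{1/\beta}$ gives an error in the derivative of at most $C(a_n/g+g^{\beta-1})$, which is the second claim.

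(ii) Let $\phi$ be the vector of monomials in the rescaled coordinates of a cell $A$, starting with the constant one. Put $\hat G=(K/n_0)\sum\phi(X_i)\phi(X_i)^\top$, summed over $i\in S_j$ with $X_i\in A$. By (a2), the eigenvalues of $E\hat G$ lie in $[c,C]$. By Bernstein's inequality and (\ref{adm}), $|\hat G-E\hat G|\le n^{-1/12}$ except with probability $C\exp(-cn^{1/6})$. A union bound covers all $h$, $A$ and $j$. The first entry of $\hat G$ bounds the cell count, and $w_i(x)=(K/n_0)\phi(x)^\top\hat G^{-1}\phi(X_i)$ on $A$. If $f_X$ is continuous, then $\hat G=f_X(X_i)G+o(1)$ with $G=K\int_A\phi\phi^\top dx$. The last claim follows because $K\int_A\phi\,dx$ is the first column of $G$. \eop

\medskip
From now on we work on $\Omega_n$, with $h$ admissible. We write $Z\preceq b$ if $E_*|Z|^4\le Cb^4$. For smooth $f$ on $\Theta$ we use Sobolev's inequality
\begin{equation}\label{sob}
\sup_\Theta|f|^a\le C\sum_{|\nu|\le k}\int_\Theta|\partial^\nu f|^a\,d\vt,\qquad a=2,4.
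\end{equation}

\begin{proposition}\label{bounds}
The following hold for every $\nu$, with constants depending on $\nu$.
\begin{itemize}
\item[(i)] $\sup_\vt\|\partial^\nu(M_j-\Delta_\vt)\|_\infty\le Ch^s$. For first derivatives in unit directions we call the constant $C_2$. Under (\ref{model}), $\|M_j(\vt)-\Delta_\vt\|_\infty\le Ch^st+o(n^{-1/2})$ uniformly in $\vt$.
\item[(ii)] For every $\F$-measurable $g\in L_2$ and every cell $A$,
$$\sup_\vt|\ip g{\partial^\nu\xi_j}|\preceq\frac{\|g\|}{\sqrt n},\qquad
\sup_\vt\|\partial^\nu\xi_j\|_A\preceq\frac1{\sqrt n},\qquad
\sup_\vt|\partial^\nu Q|\preceq\frac{\sqrt K}n.$$
\item[(iii)] $h^d\|g\|_\infty^2=o(\|g\|^2+h^{2s})$ uniformly over bounded subsets of $C^s$. The functions $\partial^\nu\Delta_\vt$, $\vt\in\Theta$, form such a subset.
\end{itemize}
\end{proposition}

\noindent{\bf Proof of Proposition \ref{bounds}.}
(i) By (a3), the coordinates of $q(x)$, and hence of $\hat q(x)$, are separated from each other and from the ends of $\Y$. On such arguments $\partial^\nu\rho_\vt$ has bounded $C^{\max(s,2)}$-norm. So $\partial^\nu\Delta_\vt$ has bounded $C^s$-norm. Under (\ref{model}) we have $\Delta_{\vt_0}=0$, so the $C^s$-norm of $\Delta_\vt$ is at most $Ct$.

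The conditional density equals $1/v_j(x)$ at $q_{\tau_j}(x)$ and is Lipschitz nearby. Hence $E_*\zeta_i=q(X_i)-\hat q(X_i)+O(a_n^{2-1/\beta})$. Taylor's formula gives
$$E_*\partial^\nu Z_i(\vt)=\partial^\nu\rho_\vt(q(X_i))+O(a_n^{2-1/\beta}).$$
The remainder is $o(n^{-1/2})$ because $s>\beta d/(2\beta-2)$. The fit reproduces polynomials and $\sum_i|w_i|\le C$. So it approximates a function to within $Ch^s$ times its $C^s$-norm. Together with (\ref{adm}) this proves (i).

(ii) The $\eta_i$ are bounded, and conditionally independent and centered. So $\sum_ic_i^\top\eta_i\preceq(\sum_i|c_i|^2)^{1/2}$ for $\F$-measurable $c_i$. Fix $\vt$. In $\ip g{\partial^\nu\xi_j}$, an observation in the cell $A$ has $|c_i|\le C\sqrt K\|g\|_A/n$. Thus $\sum_i|c_i|^2\le C\|g\|^2/n$. Likewise $\partial^\nu\xi_j(x)\preceq\sqrt{K/n}$ for each $x$. By Minkowski's inequality, $\|\partial^\nu\xi_j\|_A\preceq n^{-1/2}$ and $\|\partial^\nu\xi_j\|\preceq\sqrt{K/n}$. For $Q=\ip{\xi_1-\bar\xi_1}{\xi_2}$, use Leibniz' rule, condition also on $S_1$, and apply the first bound. The suprema over $\vt$ follow from (\ref{sob}), which is applied for each $x$ in the second bound.

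(iii) Every point lies in a subcube of $R_X$ of any side $b\le1$. Taylor approximation and the equivalence of norms on polynomials give $\|g\|_\infty\le C(b^{-d/2}\|g\|+b^s)$. With $b=h^{1-d/(4s)}$ we get $h^d\|g\|_\infty^2\le C(h^{d^2/(4s)}\|g\|^2+h^{2s+d/2})$. \eop

\medskip
The next inequality does not involve $\delta$, and it replaces the identification condition.

\begin{proposition}\label{basic}
Under (\ref{model}) there are a constant $C_1$ and a variable $W\ge0$, depending on $h$, with $E_*W\le C$ and such that for all $\vt\in\Theta$
$$|U_h(\vt)-U_h(\vt_0)-D(\vt)^2|\le\frac12D(\vt)^2+C_1h^{2s}t^2+W\,\frac{1+t\sqrt K}n .$$
\end{proposition}

\noindent{\bf Proof of Proposition \ref{basic}.}
We treat the terms of (\ref{dec}) in turn, allowing $W$ to change from line to line. Put $e=Ch^st+n^{-1/2}$ and $D=D(\vt)$. By Proposition \ref{bounds},
$$|\ip{M_1}{M_2}-D^2|\le2De+e^2\le\tfrac14D^2+5e^2,\qquad|Q(\vt)-Q(\vt_0)|\le Wt\sqrt K/n.$$

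For the linear terms let $t_n=K^{-1/(2k+2)}$. Cover $\Theta$ by at most $Ct_n^{-k}$ balls of radius $t_n$ with centers in $\Theta$, the first centered at $\vt_0$. Since $K\ge n^{d/(2s+d)}$, there is a fixed integer $N$ with $t_n^N\le1/n$. Consider the span of the derivatives of $M_1$ of order less than $N$ at the center of ball $b$. It has bounded dimension and an $\F$-measurable orthonormal basis $(g_{b,a})_a$. By Taylor's formula, $M_1(\vt)$ is within $C/n$ of this span for all $\vt\in\Theta$ in the ball. For those $\vt$,
$$|\ip{M_1}{\xi_2}|\le\|M_1\|\,\Xi_b+\frac Cn\sup_\vt\|\xi_2\|,\qquad\text{where }\ \Xi_b^2=\sum_a\sup_\vt\ip{g_{b,a}}{\xi_2}^2 .$$
By Proposition \ref{bounds}(ii), $E_*\Xi_b^2\le C/n$ and $E_*\sup_\vt\|\xi_2\|\le C$. If $t\le t_n$, use the first ball. If $t>t_n$, bound $\Xi_b^2$ by the sum over all balls. That sum has expectation at most $Ct_n^{-k}/n=Ct_n\sqrt K/n$, so it is at most $Wt\sqrt K/n$. Since $\|M_1\|\Xi_b\le\|M_1\|^2/16+4\Xi_b^2$, in both cases
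$$|\ip{M_1}{\xi_2}|\le\tfrac18(D^2+e^2)+W(1+t\sqrt K)/n.$$
The same bound holds for $\ip{\xi_1}{M_2}$. Adding the bounds at $\vt$ and at $\vt_0$, where $D=t=0$, gives the assertion. \eop

\begin{proposition}\label{var}
Let $\vt$, a unit vector $u$ and a piecewise polynomial $g$ on $\mathcal A_h$ be $\F$-measurable. Then $\Var_*\ip g{\xi_j}\ge c\|g\|^2/n$, and $\Var_*Q_A\ge c/n^2$ for every cell. Under (a4), also $\Var_*(u^\top\nabla Q_A)\ge c/n^2$.
\end{proposition}

\noindent{\bf Proof of Proposition \ref{var}.}
The coordinates of $\hat q(X_i)$ cut the line into $l+1$ intervals, each with conditional probability at least $c$. Also $\hat v_j\ge c$. So the conditional covariance matrix of $\eta_i$ is at least $cI_l$. Write $J_i=J_\vt(\hat q(X_i))$. Its last $l-2$ columns form a diagonal matrix with entries at least $c$, so $J_iJ_i^\top\ge cI_{l-2}$.

Hence $\Var_*\ip g{\xi_j}\ge c\sum_{i\in S_j}|c_i|^2$, where $c_i=\int w_ig\,dx$. Reproduction of polynomials gives $\sum_ic_i^\top g(X_i)=\|g\|^2$. Equivalence of norms on each cell gives $\sum_i|g(X_i)|^2\le Cn\|g\|^2$. The Cauchy-Schwarz inequality now proves the first bound.

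Next, $Q_A=\sum_{i,i'}\ip{w_i}{w_{i'}}\,\eta_i^\top J_i^\top J_{i'}\eta_{i'}$, summed over $i\in S_1$ and $i'\in S_2$ with covariates in $A$. The terms are conditionally uncorrelated. The matrix $J_i^\top J_{i'}$ is within $o(1)$ of $J_\vt^\top J_\vt$ at $q(X_i)$, so its norm is at least $c$. By (a4) and compactness, the same is true of its derivative in direction $u$. Both variances are thus at least $c\sum_{i,i'}\ip{w_i}{w_{i'}}^2$. There are at most $C(n/K)^2$ numbers $\ip{w_i}{w_{i'}}$, and they add up to $1/K$. So the sum of their squares is at least $c/n^2$. \eop

\begin{center}{\Large\bf References}\end{center}
\newcommand{\bib}{\par\noindent\hangindent=0.5cm\hangafter=1}

\bib Antoine, B. and Lavergne, P. (2014). Conditional moment models under semi-strong identification. {\it J. Econometrics} {\bf 182}, 59--69.

\bib Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. {\it J. Roy. Statist. Soc. Ser. B} {\bf 26}, 211--252.

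\bib Chao, J. C., Swanson, N. R., Hausman, J. A., Newey, W. K. and Woutersen, T. (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. {\it Econometric Theory} {\bf 28}, 42--86.

\bib Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. {\it Ann. Statist.} {\bf 19}, 760--777.

\bib Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. {\it Econom. J.} {\bf 21}, C1--C68.

\bib Colling, B. and Van Keilegom, I. (2020). Estimation of a semiparametric transformation model: a novel approach based on least squares minimization. {\it Electron. J. Stat.} {\bf 14}, 769--800.

\bib Hinkley, D. V. (1975). On power transformations to symmetry. {\it Biometrika} {\bf 62}, 101--111.

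\bib Hu\v skov\'a, M., Meintanis, S. G. and Pretorius, C. (2020). Tests for validity of the semiparametric heteroskedastic transformation model. {\it Comput. Statist. Data Anal.} {\bf 144}, 106895.

\bib Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I--III. {\it Math. Methods Statist.} {\bf 2}.

\bib Kallus, N. and Oprescu, M. (2023). Robust and agnostic learning of conditional distributional treatment effects. {\it Proc. Mach. Learn. Res.} {\bf 206}.

\bib Kloodt, N. (2020). Identification in a fully nonparametric transformation model with heteroscedasticity. arXiv:2003.05683.

\bib Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} {\bf 35}, 454--466.

\bib Linton, O., Sperlich, S. and Van Keilegom, I. (2008). Estimation of a semiparametric transformation model. {\it Ann. Statist.} {\bf 36}, 686--718.

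\bib Matsushita, Y. and Otsu, T. (2024). A jackknife Lagrange multiplier test with many weak instruments. {\it Econometric Theory} {\bf 40}, 447--470.

\bib Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. {\it Rev. Econ. Stud.} {\bf 89}, 2663--2686.

\bib Neumeyer, N., Noh, H. and Van Keilegom, I. (2016). Heteroscedastic semiparametric transformation models: estimation and testing for validity. {\it Statist. Sinica} {\bf 26}, 925--954. arXiv:1411.0393.

\bib Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. {\it Econometrica} {\bf 77}, 687--719.

\bib Van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer, New York.

\bib Yeo, I.-K. and Johnson, R. A. (2000). A new family of power transformations to improve normality or symmetry. {\it Biometrika} {\bf 87}, 954--959.

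\end{document}
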